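# Light Edges and Vertex Connectivity in Dynamic Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha, McGregor, and Tench (PODS 2015) showed that the edges of a graph that lie in no $k$-edge-connected subgraph can be reconstructed from a linear sketch of size $O(kn\operatorname{polylog} n)$. We ask the corresponding question for vertex connectivity: how much space does it take to output a subgraph that includes every edge lying in no $k$-vertex-connected subgraph? For $3\le k\le n/8$, we show that the answer in one pass over a dynamic stream is $k^{1/2}n^{3/2}$, up to polylogarithmic factors. Without deletions, $O(kn\log n)$ bits suffice.

This is the first case of a tight trade-off. Suppose an edge may be omitted if it lies in a $k$-vertex-connected subgraph after $t-1$ rounds of turning such subgraphs into cliques. For the same range of $k$ and every $1\le t\le\log n$, the space complexity is $kn(n/k)^{1/(t+1)}$, up to polylogarithmic factors. The lower bounds apply to arbitrary randomized one-pass algorithms on simple graphs. The upper bounds are linear sketches that can be decoded in polynomial time.

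## 1 Introduction

A dynamic graph stream describes a graph on $n$ vertices by inserting and deleting its edges. An algorithm that reads the stream once, in small space, cannot remember a dense graph. It may still hope to remember the sparse part of the graph exactly, however dense the rest is.

Guha, McGregor, and Tench [8] achieved this for edge connectivity. Extending a reconstruction result of Becker et al. [4], they gave a sketch of size $O(kn\operatorname{polylog} n)$ that recovers every edge outside the $k$-edge-connected subgraphs. They called these edges *light* and used them to build sparsifiers. The same paper gave the first sketches for vertex connectivity, but did not consider light edges in that setting.

In this paper, we call an edge light if it lies in no $k$-*vertex*-connected subgraph. Such subgraphs are a standard model of cohesive groups in a network [14], and the light edges are the ties that no group accounts for. By a theorem of Mader [13] there are only $O(kn)$ light edges, and it is easy to retain them all when there are no deletions. It is natural to expect a sketch of about the same size. We show that none exists, and we determine the correct size.

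### 1.1 Our Contributions and Related Work

From now on, $k$-connected means $k$-vertex-connected. The notation $\tilde O$ and $\tilde\Theta$ hides factors of $\operatorname{polylog} n$, which we have not optimized. All results are for a single pass.

**Reconstructing Light Edges.** The task is to output a subgraph of the input that includes all the light edges. Extra edges must be allowed, since identifying the light edges exactly takes quadratic space even without deletions (Lemma 5). We prove that for $3\le k\le n/8$ the task takes
$$\tilde\Theta\big(k^{1/2}n^{3/2}\big)$$
bits in a dynamic stream. We are not aware of an earlier subquadratic algorithm, or of a lower bound beyond the size of the output. The condition $k\ge3$ is needed because for $k=2$ the light edges are the bridges, and a spanning forest sketch [2] finds a subgraph containing them.

Deletions therefore cost a factor of about $\sqrt{n/k}$. In contrast, they cost only logarithmic factors for testing edge or vertex connectivity and for sparsification [2, 3, 11].

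The closest earlier result is that of Assadi and Shah [3], who sharpened the analysis of the vertex sampling algorithm in [8]. Their $\tilde O(kn)$-space sketch preserves all vertex cuts of size less than $k$ and recovers each edge whose ends are joined by few disjoint paths. For edge connectivity, repeatedly removing edges of small local connectivity finds all light edges [8, Lemma 16]. For vertex connectivity this fails. Take an edge $uv$ together with many $u$–$v$ paths of length two, and glue a separate large clique onto every edge except $uv$. The ends of every edge are now joined by many disjoint paths, yet $uv$ lies in no 3-connected subgraph.

**A Trade-off Between Space and Depth.** Turning the $k$-connected subgraphs into cliques can create new $k$-connected subgraphs, because the old ones may overlap. This has no counterpart for edge connectivity, and it gives a hierarchy of reconstruction problems. In the *depth-$t$* problem, an edge may be omitted if it lies in a $k$-connected subgraph after $t-1$ rounds of this operation. Our main result (Theorems 8 and 16) is that, for $3\le k\le n/8$ and $1\le t\le\log n$, the depth-$t$ problem takes
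$$\tilde\Theta\big(kn\,(n/k)^{1/(t+1)}\big)$$
bits. In particular, for constant $k\geq 3$, space $\tilde O(n)$ suffices exactly when $t=\Omega(\log n/\log\log n)$.

The lower bound is in Section 3. It uses the two-player game of Dark and Konrad [7], in which one player inserts edges and the other deletes them, and like their proof it permutes the vertices at random. The new step is an inequality showing that information about an edge can be hidden behind a tree of dense subgraphs.

The upper bound has two parts. In Section 4, we give a sketch of size $\tilde O(kn)$ for unbounded depth. It combines the vertex sampling and repeated halving of [8] with the matrix sketch of Kapralov et al. [11]. In Section 5, we prove that everything obtained by completing $D$-connected subgraphs, for any number of rounds, is obtained within $t$ rounds by completing $k$-connected subgraphs, where $D=O(tk(n/k)^{1/(t+1)})$. A relative of the case $t=1$ is the lemma of Bohman et al. [5] that a graph of minimum degree $\delta$ splits into $\Omega(\delta^2/n)$-connected parts.

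**Disjoint Paths and Rigidity.** Unbounded depth is enough for some problems that vertex cuts alone do not determine. In Section 5.2, we deduce that $\tilde O(\ell n)$ space suffices to decide whether $\ell$ terminal pairs, given after the stream, can be joined by vertex-disjoint paths. This is optimal up to polylogarithmic factors for $\ell\le n/3$. We also obtain an algorithm for generic rigidity.

## 2 Models and Preliminaries

**Graph Preliminaries.** Graphs are simple and undirected, and we identify a graph on the vertex set $V$ with its set of edges. Logarithms are base two. A set $Q\subseteq V$ is *$k$-connected* in $G$ if $|Q|>k$ and $G[Q\setminus S]$ is connected whenever $|S|<k$. To *complete* $Q$ is to add all missing edges inside it.

**Definition 1** (Light Edges and Certificates). *Fix $k$. Let $G^{(0)}=G$, and obtain $G^{(j+1)}$ by completing every $k$-connected set of $G^{(j)}$. An edge of $G$ is* $t$-light *if no $k$-connected set of $G^{(t-1)}$ contains both its ends. The* depth-$t$ problem *is to output a subgraph of $G$ that contains every $t$-light edge. A* depth-$t$ certificate *is a subgraph $H\subseteq G$ with $G\subseteq H^{(t)}$.*

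The light edges are the 1-light edges. If $H\subseteq G$ then $H^{(j)}\subseteq G^{(j)}$ for all $j$, so a depth-$t$ certificate solves the depth-$t$ problem. Our algorithms find certificates, while our lower bound applies to the weaker task.

A graph is *$k$-closed* if all its $k$-connected sets are cliques. This property passes to induced subgraphs. The *closure* $\mathrm{cl}_k(G)$ is the smallest $k$-closed graph containing $G$. It is reached by completing $k$-connected sets one at a time, in any order.

A graph with more than $k$ vertices that is not $k$-connected has a *separation*. This is a pair of proper subsets $V_1,V_2$ with union $V$ such that $|V_1\cap V_2|<k$ and no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$. Every $k$-connected set lies in exactly one of the two sides. We will use the following standard consequence several times.

**Lemma 2.** *Let $\mathcal A$ be a non-empty family of maximal $k$-connected sets of a graph, and let $Z$ be the set of vertices that lie in two or more members. Then*
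$$\sum_{A\in\mathcal A}|A|\le\Big|\bigcup\mathcal A\Big|+k(|\mathcal A|-1)\qquad\text{and}\qquad\sum_{A\in\mathcal A}|A\cap Z|\le 2k|\mathcal A| .$$

*Proof.* We prove the first inequality by induction on the number of vertices. It is trivial if $|\mathcal A|=1$. Otherwise the graph has a separation, and each member of $\mathcal A$ is a maximal $k$-connected set of one side. If all members are on the same side, apply induction to that side. If not, add the inequalities for the two sides, noting that the two unions share fewer than $k$ vertices.

A vertex in $j\ge2$ members contributes $j-1\ge j/2$ to $\sum|A|-|\bigcup\mathcal A|$. This gives the second inequality. □

**Streams and Linear Sketches.** A linear sketch is a collection of random linear measurements of the indicator vector of the edge set. As in [8], it is *vertex-based* if each measurement involves only the edges at one vertex. Our measurements take $\operatorname{polylog} n$ bits each and can be maintained under insertions and deletions.

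Space refers to what is stored during the stream. Random bits are free, which only strengthens the lower bound. For the sketches, they can be replaced by a pseudorandom generator at polylogarithmic cost in the usual way [9, 11]. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$.

We need two tools from Kapralov et al. [11, Theorem 4 and Lemma 2].

**Theorem 3** (Kapralov et al. [11]).

1. *Let $A$ be a matrix with $N$ columns whose rows are inserted and deleted from a known dictionary of $\operatorname{poly}(N)$ vectors. Let $\gamma$ be a known upper bound on the condition number of $M=A^{\top}A$. There is a random matrix $\Phi$ with $\operatorname{poly}(\log N,\log\gamma)$ rows such that, from $\Phi A$, one can compute with high probability a matrix $\tilde M$ with $\frac12M\preceq\tilde M\preceq\frac32M$. The computation takes time $\operatorname{poly}(N,\log\gamma)$.*
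2. *For any constant $\eta>0$, there is a random matrix $\Psi$ with $\operatorname{polylog} N$ rows such that, for each fixed $y\in\mathbb R^N$, one can compute from $\Psi y$ every coordinate of $y$ to within $\eta\|y\|_2$ with high probability.*

In the first part, rows are indexed by the dictionary and absent rows are zero.

## 3 The Cost of Deletions

### 3.1 Warm-Up: Streams Without Deletions

**Lemma 4.** *In an insert-only stream, a depth-1 certificate can be found deterministically in $O(kn\log n)$ bits.*

*Proof.* Store an arriving edge unless its ends lie in a common $k$-connected set of the stored graph. The result is a depth-1 certificate. It has no $(k+1)$-connected subgraph, since the last edge of such a subgraph would have been rejected. Mader [13] proved that average degree at least $4k$ forces a $(k+1)$-connected subgraph. Hence fewer than $2kn$ edges are stored. □

**Lemma 5.** *For $3\le k\le n/2$, outputting exactly the set of light edges with probability $2/3$ requires $\Omega(n^2)$ bits, even without deletions.*

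*Proof.* We reduce from indexing [1]. Alice inserts an arbitrary graph on $n-k+1$ vertices, and Bob wants to know whether it contains $uv$. He joins the other $k-1$ vertices to each other and to $u$ and $v$. These new vertices have degree $k$, so a $k$-connected set containing one of them contains all of them, as well as $u$ and $v$. It contains nothing else, since $\{u,v\}$ would separate it. Hence Bob's edges are light if and only if $uv$ is absent. □

### 3.2 Measuring What an Algorithm Remembers

Fix a dynamic stream algorithm that uses $s$ bits. Let $x$ be the indicator vector of a uniformly random graph on $V$, and let $\pi$ be an independent, uniformly random permutation of $V$. Insert the edges of $\pi(x)$ in lexicographic order. Let $\Pi$ consist of the resulting memory state, $\pi$, and the algorithm's entire random string.

For a set $S$ of vertex pairs, write $x_S$ for the coordinates in $S$ and $x_{-S}$ for the others. With $\mathbb H$ denoting entropy, define
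$$f(S)=|S|-\mathbb H(x_S\mid\Pi,x_{-S}).$$
For disjoint sets $S$ and $N$, the chain rule gives
$$f(S\mid N):=f(S\cup N)-f(N)=|S|-\mathbb H\big(x_S\mid\Pi,x_{-(S\cup N)}\big).$$
This measures what can be learned about $S$ by someone who knows the graph outside $S\cup N$. We think of $N$ as noise. The function has four properties.

* **(F1)** $f(S\mid N)\ge0$, and $f(S\mid N)$ does not increase when $N$ grows. This is because conditioning reduces entropy.
* **(F2)** $f(S\cup S'\mid N)=f(S\mid N)+f(S'\mid N\cup S)$ for disjoint $S,S',N$.
* **(F3)** $f(S)\le s$. Indeed, $f$ is monotone by (F1), and its value on the set of all pairs is the mutual information between $x$ and $\Pi$.
* **(F4)** $f$ is invariant under permutations of $V$. Relabeling $x$ and composing $\pi$ with the inverse relabeling changes neither the stream nor the joint distribution.

By (F1) and (F2), if $S$ is partitioned into $S_1,\dots,S_a$, then
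$$f(S\mid N)\ge\sum_{i=1}^a f\big(S_i\mid N\cup(S\setminus S_i)\big).\tag{1}$$

### 3.3 Hiding a Light Edge

Let $3\le k\le n/8$ and $t\ge1$. Set
$$\kappa=k-2,\qquad m=\big\lfloor (n/8\kappa)^{1/(t+1)}\big\rfloor\ge1,\qquad D=m\kappa .$$
A *block* is a copy of $K_{D,D}$ whose right side is divided into $m$ *groups* of $\kappa$ vertices. The $D$ edges at a left vertex form a *full star*. The $\kappa$ edges from a left vertex to one group form a *small star*.

Given a vertex $u$ and a set $W$ of $\kappa$ other vertices, we define gadgets $\Gamma_h(u,W)$. Each starts from a block that has $u$ on the left and $W$ as one of its groups.

* To form $\Gamma_0(u,W)$, remove the small star from $u$ to $W$.
* To form $\Gamma_h(u,W)$ for $h\ge1$, remove the full star of $u$. Then attach a gadget $\Gamma_{h-1}(u,W')$ for each of the other $m-1$ groups $W'$. Apart from $u$ and $W'$, the attached gadget uses new vertices.

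By induction, $\Gamma_h$ has at most $2Dm^h$ vertices. Write $Y$ for the small star from $u$ to $W$, which is not part of the gadget.

**Lemma 6.** *Every edge of $Y$ is $t$-light in $\Gamma_t(u,W)\cup Y$.*

*Proof.* The blocks of the gadget form a rooted tree. The root has level $t$, and levels decrease by one from parent to child. For a node $a$, let $V_a$ be the vertex set of its block and let $W_a$ be the group by which it is attached, with $W_a=W$ at the root. Say that $a$ *owns* the vertices of $V_a\setminus(W_a\cup\{u\})$. Every vertex outside $W\cup\{u\}$ has exactly one owner. If $a$ is not the root, then $W_a$ is owned by its parent.

Let $X_j$ be the graph in which each $V_a\setminus\{u\}$ is a clique, and $u$ is joined to $W$ and to all vertices whose owner has level at most $j$. Then $\Gamma_t\cup Y\subseteq X_0$.

The sets $V_a$ form a tree decomposition of $X_j$ in which adjacent bags share $\kappa+1=k-1$ vertices. So every $k$-connected set of $X_j$ lies in a single $V_a$. If $a$ has level greater than $j$, then $u$ has at most $\kappa<k$ neighbors in $V_a$. Hence a $k$-connected set containing $u$ lies in a bag of level at most $j$. Completing it only joins $u$ to vertices whose owner has level at most $j+1$, or to $W$. Thus $X_j^{(1)}\subseteq X_{j+1}$.

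It follows that $(\Gamma_t\cup Y)^{(t-1)}\subseteq X_{t-1}$. In $X_{t-1}$, a $k$-connected set containing $u$ lies in a bag other than the root, and such a bag is disjoint from $W$. □

Let $N$ be a union of $r=\lfloor n/4D\rfloor$ vertex-disjoint blocks. These occupy at most $n/2$ vertices, and all gadgets will be placed on the other vertices. Define
$$\varphi_h=f\big(Y\mid N\cup\Gamma_h(u,W)\big).$$
By (F4), this does not depend on where the gadget is placed. The next lemma is the heart of the lower bound. It says that the algorithm knows little about $Y$ in the presence of the gadget.

**Lemma 7.** $\varphi_t\le 4(t+1)s/(nm)$.

*Proof.* Let $B$ be a block that is vertex-disjoint from $N$. Apply (1) to the partition of $N\cup B$ into $r+1$ blocks. By (F3) and (F4),
$$f(B\mid N)\le\frac{s}{r+1}\le\frac{4sD}{n}.$$
Now apply (1) to the partitions of $B$ into $Dm$ small stars and into $D$ full stars. For a full star $Y^*$ of $B$, we obtain
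$$\varphi_0\le\frac{4s}{nm}\qquad\text{and}\qquad f\big(Y^*\mid N\cup(B\setminus Y^*)\big)\le\frac{4s}{n}.\tag{2}$$

Fix $1\le h\le t$. Let $u$ be the center of $Y^*$, let $W_1,\dots,W_m$ be the groups of $B$, and let $Y_i$ be the small star from $u$ to $W_i$. Attach a gadget $Z_i=\Gamma_{h-1}(u,W_i)$ to *every* group. There is room for this, since the construction uses at most $2D+2Dm^h\le4\kappa m^{t+1}\le n/2$ vertices. Put
$$N_i=N\cup(B\setminus Y^*)\cup Z_1\cup\dots\cup Z_i\qquad(0\le i\le m).$$

By (F2), $f(Y^*\mid N_i)=f(Y_i\mid N_i)+f(Y^*\setminus Y_i\mid N_i\cup Y_i)$, and the same holds with $N_{i-1}$ in place of $N_i$. By (F1), the last term is no larger for $N_i$ than for $N_{i-1}$. Therefore
$$f(Y^*\mid N_{i-1})-f(Y^*\mid N_i)\ \ge\ f(Y_i\mid N_{i-1})-f(Y_i\mid N_i).$$

The graph $(B\setminus Y^*)\cup\bigcup_{j\ne i}Z_j$ is a gadget $\Gamma_h(u,W_i)$, and together with $N$ it contains $N_{i-1}$. So $f(Y_i\mid N_{i-1})\ge\varphi_h$. Also $N_i\supseteq N\cup Z_i$, so $f(Y_i\mid N_i)\le\varphi_{h-1}$. Summing over $i$ and using (2),
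$$\frac{4s}{n}\ \ge\ f(Y^*\mid N_0)-f(Y^*\mid N_m)\ \ge\ m(\varphi_h-\varphi_{h-1}).$$
The lemma follows by summing over $h$ and adding the bound on $\varphi_0$. □

**Theorem 8.** *Let $3\le k\le n/8$ and $t\ge1$. A one-pass dynamic stream algorithm that solves the depth-$t$ problem with probability at least $2/3$ uses*
$$\Omega\big(t^{-1}kn\,(n/k)^{1/(t+1)}\big)$$
*bits. This holds even if each edge is inserted at most once and deleted at most once.*

*Proof.* Let $G^*=N\cup\Gamma_t(u,W)\cup Y$. Given $\Pi$ and $x_{-G^*}$, continue the run by deleting the images under $\pi$ of all edges of $x$ outside $G^*$. Up to relabeling, the final graph is $x\cap G^*$.

Completion acts separately on each connected component, and it is monotone. So Lemma 6 shows that every edge of $x\cap Y$ is $t$-light in the final graph. A correct output contains all these edges and no absent pair, and hence reveals $x_Y$.

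By Fano's inequality, each bit of $x_Y$ has entropy at most $\mathbb H(1/3,2/3)<12/13$ given $\Pi$ and $x_{-G^*}$. Thus $\varphi_t\ge\kappa/13$, and Lemma 7 gives
$$s\ge \frac{nm\kappa}{52(t+1)}.$$
Finally, $\kappa\ge k/3$ and $m\ge\frac16(n/k)^{1/(t+1)}$. □

## 4 Sketching the Closure

We next show how to find a subgraph $H\subseteq G$ with $G\subseteq\mathrm{cl}_k(H)$. The plan is to recover the edges that lie in no large clique of a closure of $G$, discard half of the edges at random, and repeat.

Throughout this section, $K\le n$ is a parameter and $\theta=32K$.

### 4.1 Taking a Closed Graph Apart

Let $F$ be $K$-closed. A *body* is a maximal clique with at least $\theta$ vertices. A vertex in no body is a *single*, and an edge in no body is *loose*. If $F$ has $z$ singles and $b$ bodies, define its *weight* to be
$$\mu(F)=z+\theta b .$$
Bodies are maximal $K$-connected sets. So Lemma 2 gives $\theta b\le n+Kb$, and hence $\mu(F)\le3n$. The following lemma adapts the induction in Mader's theorem [13].

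**Lemma 9.** *A $K$-closed graph $F$ has at most $\theta\mu(F)$ loose edges.*

*Proof.* Write $\mu=\mu(F)$. If $\mu<\theta$, there are only $\mu$ vertices and the claim is clear. For $\mu\ge\theta$, we prove the stronger bound $\theta(\mu-K)$ by induction on the number of vertices.

If $\mu=\theta$, then $F$ either is one body or has $\theta$ vertices. It has at most $\theta^2/2\le\theta(\theta-K)$ loose edges. If $\mu>\theta$ and some single has degree at most $\theta$, delete that single and apply induction.

In the remaining case, $\mu>\theta$ and every single has degree greater than $\theta$. The graph is not complete, so it is not $K$-connected and has a separation $V_1,V_2$. The bodies of $F[V_i]$ are exactly the bodies of $F$ inside $V_i$. Let $\mu_i=\mu(F[V_i])$.

We have $\mu_i\ge\theta$. Indeed, if $V_i$ contains no body, then a vertex of $V_i\setminus V_{3-i}$ is a single of $F$, and it has more than $\theta$ neighbors in $V_i$. We also have $\mu_1+\mu_2\le\mu+K$, since only the vertices of $V_1\cap V_2$ are overcounted, each by at most one. A loose edge of $F$ is loose in a side that contains it. So there are at most $\theta(\mu_1+\mu_2-2K)\le\theta(\mu-K)$ loose edges. □

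A *cell* is a set $A$, either a body or one single, together with a chosen *boundary* $\partial A\subseteq A$. Its *interior* is $A^\circ=A\setminus\partial A$. Its *exits* are the edges between $A^\circ$ and the vertices outside $A$.

**Lemma 10.** *A $K$-closed graph $F$ with at least one vertex has a family of cells with the following properties.*

1. *The interior of each cell is disjoint from all the other cells.*
2. *Each cell has at most $\theta/2$ boundary vertices and at most $16\theta^2$ exits. At most $64\theta$ of its exits meet any one vertex.*
3. *Deleting all the interiors leaves a graph of weight at most $\frac78\mu(F)$.*

*Proof.* Let $\mu=\mu(F)=z+\theta b$.

Suppose first that $z\ge\mu/2$. All edges at a single are loose. By Lemma 9, fewer than $\mu/4$ singles have degree greater than $8\theta$. Make each of the other singles a cell with empty boundary. Deleting them leaves the bodies unchanged and lowers the weight by at least $\mu/4$.

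Now suppose that $z<\mu/2$, so that $\mu<2\theta b$. Let $Z$ be the set of vertices in two or more bodies. By Lemma 2, at most $b/4$ bodies have more than $8K=\theta/4$ vertices in $Z$.

For a body $A$, let $w(A)$ count the loose edges with an end in $A\setminus Z$. By Lemma 9, $\sum_Aw(A)\le2\theta\mu<4\theta^2b$. So at most $b/4$ bodies have $w(A)>16\theta^2$.

Make a cell of each body that is in neither of these two exceptional classes. There are at least $b/2$ of them. Let $\partial A$ consist of $A\cap Z$ and those vertices of $A\setminus Z$ that meet more than $64\theta$ loose edges. Then $|\partial A|\le\theta/4+\theta/4$.

An interior vertex lies in only one body. This gives the first property and shows that all exits are loose. A vertex outside $A$ has fewer than $K$ neighbors in $A$, since otherwise it would extend $A$ to a larger $K$-connected set. The second property follows.

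After the interiors are deleted, the bodies are exactly those that were not chosen, and every new single lies in a boundary. The weight therefore drops by at least $(b/2)(\theta-\theta/2)>\mu/8$. □

### 4.2 Isolating a Loose Edge

Choose $\tau=O(\log n)$ independent, uniformly random colorings $c_1,\dots,c_\tau$ of $V$ with $R=512\theta$ colors. Let $d=\tau R$. For each vertex $v$, let $p_v\in\{0,1\}^{d}$ have its ones in the positions $(i,c_i(v))$.

A *motion* $q$ assigns a vector $q_v\in\mathbb R^d$ to each vertex. Its *strain* on the pair $uv$, where $u<v$, is
$$\sigma_q(uv)=\langle q_u,p_v\rangle-\langle q_v,p_u\rangle .$$
This form comes from Kalai's theory of hyperconnectivity [10]. Its useful feature is that a motion $q_v=Tp_v$, with $T$ a symmetric matrix, has no strain on any pair.

**Lemma 11.** *Fix a $K$-closed graph $F$ on $V$. With high probability over the colorings, every loose edge $e$ of $F$ has a motion $q$ with strain $1$ on $e$, strain $0$ on all other edges of $F$, and $\|q\|_2\le\Lambda$. Here $\Lambda=n^{O(\log n)}$ does not depend on $F$.*

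*Proof.* Apply Lemma 10 repeatedly to obtain induced subgraphs $F=F_0\supset F_1\supset\dots\supset F_L$, where $F_L$ has no vertices and $L=O(\log n)$. The cells used do not depend on the colorings.

**Claim.** *With high probability, every cell $A$ of every $F_j$ satisfies the following.*

*(a) For each $a\in\partial A$, some coloring gives $a$ a color that no other vertex of $\partial A$ has.*

*(b) For each exit $g$ of $A$, some motion with entries in $\{0,\pm1\}$ has strain $1$ on $g$ and strain $0$ on all other edges of $F_j$.*

*Proof of Claim.* A given coloring fails (a) with probability at most $\theta/(2R)<1/2$.

For (b), let $g=vw$ with $v\in A^\circ$. Call a coloring *good* if $v$ and $w$ have different colors, neither color appears in $\partial A$, and no other exit of $A$ has the same pair of colors. At most $128\theta$ other exits share an end with $g$. So a coloring is not good with probability at most
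$$\frac1R+\frac{\theta}{R}+\frac{128\theta}{R}+\frac{2\cdot16\theta^2}{R^2}<\frac12 .$$
There are polynomially many requirements. With high probability, each of them is met by one of the $\tau$ colorings.

Suppose $c_i$ is good for $g$. Let $\alpha$ and $\beta$ be the standard basis vectors for the positions $(i,c_i(v))$ and $(i,c_i(w))$, and put $T=\alpha\beta^\top+\beta\alpha^\top$. Set $q_y=Tp_y$ for $y\in A^\circ$, and $q_y=0$ elsewhere.

A pair with both ends in $A^\circ$, or with neither, has no strain. A pair with exactly one end in $A^\circ$ has strain $\pm1$ if its two colors under $c_i$ are those of $g$, and strain $0$ otherwise. An edge of $F_j$ with exactly one end in $A^\circ$ either ends in $\partial A$ or is an exit. So $g$ is the only edge with non-zero strain. Negate $q$ if necessary. □

We build the motion for $e$ on $F_L,F_{L-1},\dots,F_0$ in turn. The invariant is that each edge of the current graph has its prescribed strain: $1$ for $e$, and $0$ otherwise. Suppose $q$ is defined on $F_{j+1}$, and consider a cell $A$ of $F_j$. Its boundary lies in $F_{j+1}$.

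The edge $e$ is not inside $A$, because $e$ lies in no clique of $F$ with $\theta$ vertices. Since $A$ is a clique, we have $\langle q_a,p_{a'}\rangle=\langle q_{a'},p_a\rangle$ for all $a,a'\in\partial A$. By (a), there are standard basis vectors $\xi_a$, for $a\in\partial A$, such that $\langle\xi_a,p_{a'}\rangle$ is $1$ if $a'=a$ and $0$ for all other $a'\in\partial A$. The matrix
$$T_A=\sum_{a\in\partial A}\big(q_a\xi_a^\top+\xi_aq_a^\top\big)-\sum_{a,a'\in\partial A}\langle q_a,p_{a'}\rangle\,\xi_a\xi_{a'}^\top$$
is symmetric and satisfies $T_Ap_a=q_a$ for all $a\in\partial A$. Set $q_v=T_Ap_v$ for $v\in A^\circ$. Now no edge inside $A$ has any strain. By the first property in Lemma 10, we can do this for all cells at once.

Every edge of $F_j$ that is neither in $F_{j+1}$ nor inside a cell is an exit. Correct the strain on each exit by adding a multiple of its motion from (b). This affects no other edge, so the invariant holds for $F_j$.

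Each of the $L$ steps increases $\max(1,\|q\|_\infty)$ by a factor of at most $n^{O(1)}$. The bound on $\|q\|_2$ follows. □

The norm in Lemma 11 may be superpolynomial. This is harmless, because the next sketch depends only on its logarithm.

**Lemma 12.** *There is a vertex-based sketch of size $\tilde O(Kn)$ from which, with high probability and in polynomial time, we can compute a subgraph of $G$ containing every edge of $G$ that is loose in $\mathrm{cl}_K(G)$.*

*Proof.* For each pair $e$, let $a_e\in\{0,\pm1\}^{nd}$ be the vector with $\sigma_q(e)=\langle a_e,q\rangle$. Let $A_G$ have row $a_e$ for each $e\in G$, and a zero row for every other pair. Set
$$M=A_G^\top A_G+\Lambda^{-2}I .$$
This is the Gram matrix of $A_G$ with the fixed rows of $\Lambda^{-1}I$ appended. Its condition number is $n^{O(\log n)}$.

We keep the sketch of Theorem 3(1) for this matrix, leaving the decoder to add the fixed rows. We also keep $\Psi A_G$, for an independent matrix $\Psi$ from Theorem 3(2) with $\eta=1/5$. Both sketches have $\operatorname{polylog} n$ rows and $nd$ columns. A column belonging to $v$ depends only on the edges at $v$. So the sketch is vertex-based and has size $\tilde O(Kn)$.

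To decode, first compute $\tilde M$. For each pair $e$, find the vector $q$ that minimizes $q^\top\tilde Mq$ subject to $\langle a_e,q\rangle=1$. If the minimum exceeds $3$, skip $e$. Otherwise $y=A_Gq$ satisfies
$$\|y\|_2^2\le q^\top Mq\le6 .$$
The coordinate $y_e$ is $1$ if $e\in G$ and $0$ if not. Since $y$ does not depend on $\Psi$, we can estimate $y_e$ from $(\Psi A_G)q$ to within $\sqrt6/5<1/2$. We thus learn whether $e\in G$, and we output $e$ if so.

Suppose $e\in G$ is loose in $F=\mathrm{cl}_K(G)$. The motion from Lemma 11 satisfies $q^\top Mq\le2$, and hence $q^\top\tilde Mq\le3$. So $e$ is not skipped. □

### 4.3 Recovering the Bodies

Set $K=Ck\log n$ for a sufficiently large constant $C$. If $K>n$ we simply store the graph, so assume $K\le n$.

**Algorithm.**

1. Let $G_0=G$, and form $G_{i+1}$ by keeping each edge of $G_i$ independently with probability $1/2$. The random choices are fixed in advance for every pair.
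2. For $i=0,1,\dots,\ell=O(\log n)$, apply an independent copy of Lemma 12 to $G_i$, obtaining a subgraph $H_i$.
3. Return $H=H_0\cup\dots\cup H_\ell$.

**Analysis.** We use the fact that edge sampling preserves high vertex connectivity. Sharp bounds are due to Censor-Hillel et al. [6]. The weak form we need follows from cut counting, and we include the calculation.

**Lemma 13.** *With high probability, every body of $\mathrm{cl}_K(G_i)$ is a clique of $\mathrm{cl}_k(G_{i+1})$.*

*Proof.* First let $X$ be any $K$-connected graph on at most $n$ vertices, and keep each edge independently with probability at least $1/2$. For $|S|<k$, the graph $X-S$ has edge connectivity $\lambda\ge K-k$. For each integer $j\ge1$, it has at most $n^{2j+2}$ cuts of size at most $(j+1)\lambda$ [12]. So it becomes disconnected with probability at most
$$\sum_{j\ge1}n^{2j+2}2^{-j\lambda}\le2n^42^{-\lambda}.$$
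A union bound over at most $n^k$ sets $S$ shows that $X$ remains $k$-connected with high probability.

Now condition on $G_i$. Fix a sequence $Q_1,Q_2,\dots$ of $K$-connected sets whose successive completion produces $\mathrm{cl}_K(G_i)$, and append the bodies of that closure. The sequence has $O(n^2)$ terms and does not depend on $G_{i+1}$.

Each $Q_j$ is $K$-connected in $G_i$ with $Q_1,\dots,Q_{j-1}$ completed. By the first paragraph, with high probability each $Q_j$ is $k$-connected in $G_{i+1}$ with the same sets completed. By induction on $j$, every $Q_j$ is a clique of $\mathrm{cl}_k(G_{i+1})$. □

An edge of $G_i$ is either loose in $\mathrm{cl}_K(G_i)$ or lies in one of its bodies. So Lemmas 12 and 13 give
$$G_i\subseteq H_i\cup\mathrm{cl}_k(G_{i+1}).$$
With high probability $G_{\ell+1}$ has no edges. Downward induction on $i$ then gives $G_i\subseteq\mathrm{cl}_k(H)$, and we have proved the following.

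**Theorem 14.** *For every $k\ge1$, there is a vertex-based sketch of size $\tilde O(kn)$ from which, with high probability and in polynomial time, we can compute a subgraph $H\subseteq G$ with $\mathrm{cl}_k(H)=\mathrm{cl}_k(G)$.*

## 5 Certificates of Small Depth

Theorem 14 does not control the number of rounds needed to get from $H$ back to $G$. To obtain depth $t$, we apply it with a larger connectivity parameter.

### 5.1 Trading Connectivity for Depth

Recall that $H^{(t)}$ is the result of $t$ rounds of completing $k$-connected sets.

**Lemma 15.** *Let $1\le k\le n$ and $t\ge1$. Put $\rho=(n/k)^{1/(t+1)}$, $\Delta=\lceil5k\rho\rceil$, and $D=(t+1)\Delta$. Every graph $H$ on $n$ vertices satisfies $\mathrm{cl}_D(H)\subseteq H^{(t)}$.*

*Proof.* We follow a slower process that completes only some of the $k$-connected sets. Let $X_0=H$. For $j\ge1$, let $\mathcal P_j$ be the family of those maximal $k$-connected sets of $X_{j-1}$ that contain a $j\Delta$-connected set which is not a clique. Obtain $X_j$ by completing the members of $\mathcal P_j$.

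By induction, $X_j\subseteq H^{(j)}$. It suffices to show that $\mathcal P_{t+1}$ is empty, since then $X_t$ is $D$-closed. We will show that $|\mathcal P_{j+1}|\le|\mathcal P_j|/\rho$.

Fix $P'\in\mathcal P_{j+1}$. Choose $Q\subseteq P'$ that is $(j+1)\Delta$-connected in $X_j$ and is not a clique there. Call a set $P\in\mathcal P_j$ *large* if $|P\cap Q|\ge k$, and *small* otherwise. Let $B$ be the set of vertices of $Q$ that lie in at least one small set.

**Claim.** $|B|>\Delta$.

*Proof of Claim.* Suppose not. Let $X$ be the graph $X_{j-1}$ with only the large sets completed. Inside $Q$, it differs from $X_j$ only on pairs within $B$.

The set $Q$ is $j\Delta$-connected in $X$. To see this, remove a set $S$ of fewer than $j\Delta$ vertices. Then $Q\setminus(S\cup B)$ is connected, because $|S\cup B|<(j+1)\Delta$. Each vertex of $B\setminus S$ has at least $(j+1)\Delta$ neighbors in $X_j[Q]$. One of them is outside $S\cup B$, and the edge to it is in $X$.

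If there is no large set, then $X=X_{j-1}$. By the definition of $\mathcal P_j$, the set $Q$ then lies in a member of $\mathcal P_j$. That member would be large, a contradiction.

So there is a large set $P$. Let $Q^*$ be the union of $Q$ and all the large sets. We show that $Q^*$ is $k$-connected in $X_{j-1}$. Remove fewer than $k$ vertices. What remains of each large set is connected in $X_{j-1}$ and meets what remains of $Q$. What remains of $Q$ is connected in $X$, and each edge of $X\setminus X_{j-1}$ can be replaced by a path within a large set. So what remains of $Q^*$ is connected in $X_{j-1}$.

By the maximality of $P$, we have $Q^*=P$. But then $Q$ is a clique in $X_j$, a contradiction. □

For each $P\in\mathcal P_j$, choose a maximal $k$-connected set $\hat P\supseteq P$ of $X_j$. Let $\mathcal A$ consist of these sets and the members of $\mathcal P_{j+1}$.

Consider a vertex of $B$ and a small set $P$ that contains it. If $\hat P=P'$, charge the vertex to $P$. Each $P$ is charged by only one $P'$, and fewer than $k$ times. If $\hat P\ne P'$, the vertex lies in two members of $\mathcal A$. Summing over $P'$ and applying Lemma 2 to $\mathcal A$ gives
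$$\Delta|\mathcal P_{j+1}|\le k|\mathcal P_j|+2k\big(|\mathcal P_j|+|\mathcal P_{j+1}|\big).$$
Since $\Delta-2k\ge3k\rho$, we obtain $|\mathcal P_{j+1}|\le|\mathcal P_j|/\rho$.

Every member of $\mathcal P_1$ has more than $\Delta$ vertices. So Lemma 2 gives $|\mathcal P_1|\le n/(\Delta-k)\le n/(4k\rho)$. Hence
$$|\mathcal P_{t+1}|\le\frac{n}{4k\rho^{t+1}}=\frac14,$$
and $\mathcal P_{t+1}$ is empty. □

Running the sketch of Theorem 14 with parameter $D$ gives a subgraph $H$ with $G\subseteq\mathrm{cl}_D(H)\subseteq H^{(t)}$. This establishes the next theorem, which matches Theorem 8 up to polylogarithmic factors when $3\le k\le n/8$.

**Theorem 16.** *For $1\le k\le n$ and $1\le t\le\log n$, there is a vertex-based sketch of size*
$$\tilde O\big(kn\,(n/k)^{1/(t+1)}\big)$$
*from which a depth-$t$ certificate can be computed with high probability in polynomial time. In particular, a sketch of size $\tilde O(k^{1/2}n^{3/2})$ yields a subgraph containing all the light edges.*

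### 5.2 What Do the Certificates Preserve?

The subgraph from Theorem 14 preserves any property that is unaffected by completing a $k$-connected set. We give two examples.

Preserving small vertex cuts is not enough for the first. Join two adjacent vertices $u,v$ to every vertex of a long path. The edge $uv$ affects no small vertex cut. But without it, we cannot join $u$ to $v$ and join the two ends of the path by disjoint paths.

**Corollary 17.** *There is a vertex-based sketch of size $\tilde O(\ell n)$ that, with high probability, determines for every choice of $\ell$ disjoint terminal pairs whether they can be joined by vertex-disjoint paths. For $\ell\le n/3$, answering one such query, given after the stream, with probability $2/3$ requires $\Omega(\ell n)$ bits.*

*Proof.* Thomas and Wollan [15] proved that in a $10\ell$-connected graph, any $\ell$ disjoint pairs can be joined by vertex-disjoint paths. Take $k=10\ell$, and suppose the required paths exist after a $k$-connected set $Q$ is completed. Say that $a$ of the paths meet $Q$ in exactly one vertex and $b$ of them meet it in more.

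Removing those $a$ vertices from $Q$ leaves a $10b$-connected set in the original graph. Inside this set, we can reroute each of the $b$ paths between its first and last vertices in $Q$. So the paths existed before the completion. It follows that $H$, $\mathrm{cl}_k(H)=\mathrm{cl}_k(G)$, and $G$ all give the same answers.

The lower bound adapts [8, Theorem 5]. Alice inserts a bipartite graph with sides of sizes $\ell$ and $n-2\ell$. To test the pair $uv$, with $u$ on the first side, Bob joins each other vertex of that side to its own new vertex. He queries those $\ell-1$ pairs together with $(u,v)$. The paths exist if and only if $uv$ is an edge, so the bound follows from indexing [1]. □

**Corollary 18.** *For every $r\geq 1$, a vertex-based sketch of size $\tilde O(r^2n)$ determines, with high probability, whether $G$ is generically rigid in $\mathbb R^r$ and whether it is generically globally rigid in $\mathbb R^r$.*

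*Proof.* Villányi [16] proved that $r(r+1)$-connected graphs are rigid and globally rigid in $\mathbb R^r$. Take $k=r(r+1)$. In a generic framework, the edge lengths inside a $k$-connected set then determine all distances inside it. Completing the set therefore changes neither property, and Theorem 14 applies. □
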